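# The Exact Error of Inferring Networks from Marginals with Iterative Proportional Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional fitting (IPF) infers a network from its row and column sums by rescaling a reference matrix. Chang et al. (2024) identified IPF with maximum likelihood in a Poisson network model and bounded its mean squared error. We determine this error. Let $L$ be the Laplacian of the expected network and $\lambda$ its Fiedler eigenvalue. On every connected network, the mean squared error equals $(1+O(1/\lambda))\operatorname{tr}L^+$, where each coordinate's error is capped so that empty rows and columns have finite cost. The formula has no logarithmic factors, and it assumes neither bounded parameters nor a finite maximum likelihood estimate. Both of its terms are sharp: no estimator improves the leading constant as $\lambda\to\infty$, and the remainder is attained at every value of $\lambda$. We also prove a tail bound, and extend the first-order result to Bradley–Terry and Rasch models on arbitrary graphs.

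## 1. Introduction

Mobility data often record how many trips leave and enter each location in an hour, while the trips themselves are released only as a long-run aggregate. IPF, or Sinkhorn's algorithm, estimates the hourly network by scaling the rows and columns of the aggregate to match the hourly totals.

Chang et al. (2024) showed that the scaling factors are the maximum likelihood estimates (MLEs) of a *biproportional Poisson model*. Their main guarantee (their Theorem 4.1) is

$$\mathbb E\big[\|\hat\theta-\theta^*\|^2\,\mathbb 1_{\mathcal B}\big]\le \frac{8e^{4B}\kappa}{\bar\lambda^{2}}. \tag{1}$$

Here $\theta^*$ collects the true log scaling factors, with $\|\theta^*\|_\infty\le B$, and the error is normalized to have mean zero. The event $\mathcal B$ is that the MLE exists and is bounded by $B$. The number $\kappa$ is the expected number of trips, and $\bar\lambda$ is the Fiedler eigenvalue of the aggregate network.

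This bound charges all the noise in the network to its weakest direction. It also excludes every sample with an empty row or column, although such samples are common in sparse data. How large is the error of IPF really, and could another estimator do better?

We first give a two-sided formula for the error that holds on every connected network (Theorem 4.1), together with a tail bound (Theorem 4.3). Next, we show that its leading term is the local minimax risk (Theorem 4.4) and that its remainder cannot be improved (Theorem 4.5). Finally, we extend the analysis to other observation models, including the case where the aggregate contains the hour being estimated (Section 5). All proofs are in the appendix.

## 2. Related Work

**Squared error on graphs.** The closest results concern the Bradley–Terry model, whose Fisher information is also a Laplacian $L$. Write $N$ for the number of nodes and $\lambda$ for the Fiedler eigenvalue of $L$. Shah et al. (2016) bound the squared error of a constrained MLE by a multiple of $N/\lambda$. Hendrickx et al. (2020) identify the trace of a Laplacian pseudoinverse as the minimax rate when every edge has many observations, using weighted least squares. Gao et al. (2023) obtain the exact constant for the MLE on Erdős–Rényi graphs above the connectivity threshold. For general graphs, Chen (2023) derives the rate $\operatorname{tr}L^+$ for the MLE informally, by dropping logarithms and residual terms from a bound that requires a compatibility condition.

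**Entrywise error.** Two recent papers treat the Bradley–Terry MLE on arbitrary graphs. For bounded parameters and $\lambda\gg\log^2N$, Han et al. (2026) bound pairwise errors by effective resistances and a spectral remainder. Summed over pairs, their bound gives squared error $O(\operatorname{tr}L^+\log N+N\log^4N/\lambda^2)$. For $\lambda\gtrsim\log N$, Yang and Ma (2026) obtain entrywise error $O(\log^{3/2}N/\sqrt\lambda)$. These results control every coordinate, which ours do not. For squared error, we obtain the exact constant and a remainder of order $\operatorname{tr}L^+/\lambda$, with no lower bound on $\lambda$.

**Techniques.** Like Han et al. (2026), we expand around one Newton step from the truth. Testing an equation against a truncation of its solution is classical (Stampacchia, 1965), and level-set versions appear in both papers above. Lemma A.1 is a local relative of Foster's (1949) identity for effective resistances. Our lower bounds use the van Trees inequality (Gill and Levit, 1995) and the incidental parameter effect of Neyman and Scott (1948).

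## 3. IPF and the Biproportional Poisson Model

**The model.** Let $\bar X\in\mathbb R_+^{m\times n}$ be the aggregate network. Its rows and columns are the $N=m+n$ nodes of a bipartite graph, with an edge $e=(i,j)$ whenever $\bar X_{ij}>0$. We assume that this graph is connected, as identifiability requires. Let $\delta_a$ be the basis vector of node $a$. Put $b_e=\delta_i-\delta_j$ and $\nabla_ex=x_i-x_j$. With $\theta^*=(u^*,v^*)$, the hourly counts are independent:

$$Y_e\sim\mathrm{Poisson}(w_e),\qquad w_e=\bar X_{ij}\,e^{u_i^*-v_j^*}.$$

Only $\bar X$ and the row and column sums of $Y$ are observed. Define

$$L=\sum_e w_eb_eb_e^\top,\qquad V=\operatorname{tr}L^+,\qquad z=L^+\sum_e(Y_e-w_e)b_e,$$

and let $\lambda$ be the smallest positive eigenvalue of $L$. The matrix $L$ is the Fisher information. The linearized error $z$ has covariance $L^+$, so $V=\mathbb E\|z\|^2$ is the Cramér–Rao bound. Note that $1/\lambda\le V\le (N-1)/\lambda$.

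**IPF estimates.** Fix a tolerance $0<\varepsilon\le\min\{V,1\}$. An *IPF estimate* is any estimate $\hat\theta\in\mathbb R^N$ whose fitted matrix $(\bar X_e\exp\nabla_e\hat\theta)_e$ has marginals within $\ell_1$ distance $\varepsilon$ of the observed ones. The MLE qualifies whenever it is finite.

IPF always reaches this tolerance, because $Y$ has the required marginals and vanishes wherever $\bar X$ does (Chang et al., 2024, Corollary D.2). The zero factor of an empty row or column may be replaced by any sufficiently small positive number.

**The loss.** Parameters are identified up to a common shift, so the error in (1) is $\|x\|_\circ=\min_c\|x-c\mathbf 1\|$ with $x=\hat\theta-\theta^*$. A marginal vanishes with positive probability, and the MLE is then infinite. We keep such samples and cap the cost of each node. For $T\ge1$, let

$$d_T(x)^2=\min_{c\in\mathbb R}\sum_a\min\{(x_a-c)^2,T^2\}.$$

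This loss satisfies the triangle inequality. Also $d_T(x)\le\|x\|_\circ$, with equality when $\max_ax_a-\min_ax_a\le T$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 4. Statistical Theory

### 4.1 A Structure-dependent Formula for the Error

**Theorem 4.1.** *For every connected $\bar X$, every $\theta^*\in\mathbb R^N$, every IPF estimate and every $T\ge1$,*

$$\Big|\,\mathbb E\,d_T(\hat\theta-\theta^*)^2-V\Big|\le CT^2\,\frac{\min\{V,N\}}{\lambda}, \tag{2}$$

$$\mathbb E\,d_T(\hat\theta-\theta^*-z)^2\le CT^2\,\frac{\min\{V,N\}}{\lambda}. \tag{3}$$

The cap can be removed when the parameters are bounded.

**Corollary 4.2.** *Under the assumptions of (1),*

$$\mathbb E\big[\|\hat\theta-\theta^*\|^2\,\mathbb 1_{\mathcal B}\big]\le V+C(1+B)^2\,\frac{\min\{V,N\}}{\lambda}.$$

*There is also an explicit rounding map $\Pi$, depending only on $B$, such that $\mathbb E\|\Pi(\hat\theta)-\theta^*\|_\circ^2$ satisfies the same bound with no indicator.*

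To compare with (1), note that $\lambda\ge e^{-2B}\bar\lambda$ and $2\kappa=\operatorname{tr}L\ge(N-1)\lambda$. The right side of (1) is therefore at least $4(N-1)/\lambda\ge4V$. For fixed $B$, Corollary 4.2 is never worse by more than a constant factor, and it can be far smaller.

**Example with a bottleneck: two cities.** Take two copies of $K_{n,n}$ with unit rates, and join each node to its twin by an edge of rate $\beta$. This graph is bipartite. Its Laplacian eigenvalues are $0$, $n$ (repeated $2n-2$ times) and $2n$, together with their shifts by $2\beta$.

If $\beta\to\infty$ and $\beta=o(n)$, then $\lambda=2\beta$ and $V\to4$, so the risk of IPF tends to $4$. The bound (1) has order $n^2/\beta^2$, and $N/\lambda$ has order $n/\beta$.

**Impact of sparsity.** Take unit rates on a $d$-regular bipartite expander with $\lambda\ge d/2$, where $d\to\infty$ and $d=o(\log N)$. The row sums are independent $\mathrm{Poisson}(d)$ variables, so some row is empty with probability tending to one. Then $\mathbb P(\mathcal B)\to0$, yet (2) still gives the risk $(1+O(1/d))V$.

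**Idea of the proof.** In such networks some coordinates have arbitrarily large error, so a uniform Taylor expansion is unavailable. We use the monotonicity of the marginal equations instead. It bounds the Dirichlet energy of a truncation of $\hat\theta-\theta^*-z$ by an explicit function of $z$.

An effective resistance inequality shows that this function has mean $O(V)$ on every graph, which gives (3). Cauchy–Schwarz would then give (2) only with relative error $\lambda^{-1/2}$. A second test function reduces the cross term to a third moment and yields $1/\lambda$.

The deviations of the error also match the Gaussian concentration bound to leading order.

**Theorem 4.3.** *If $\lambda\ge1$ and $t\ge1$, then with probability at least $1-2e^{-t}$,*

$$d_T(\hat\theta-\theta^*)\le\sqrt V+\sqrt{2t/\lambda}+CTt^2\sqrt{V/\lambda}.$$

### 4.2 Optimality of Both Terms

**Theorem 4.4.** *Let $0<h\le1/10$. Every estimator $\tilde\theta$, even one that observes all of $Y$, satisfies*

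$$\sup_{\|\theta-\theta^*\|_\infty\le h}\mathbb E_\theta\,d_T(\tilde\theta-\theta)^2\ge\frac{V}{e^{2h}+\pi^2/(h^2\lambda)}.$$

On this cube the Fisher information lies between $e^{-2h}L$ and $e^{2h}L$. Take $h=\lambda^{-1/3}$ and fix $T$. Theorems 4.1 and 4.4 then show that IPF is locally minimax, including the constant, along every sequence of networks with $\lambda\to\infty$. The number of nodes may grow arbitrarily fast.

When $\lambda$ stays bounded, IPF can miss the Cramér–Rao bound by the full order allowed in (2).

**Theorem 4.5.** *For every $\lambda_0>0$ there is a sequence of networks with $\theta^*=0$, $\lambda\to\lambda_0$ and $V=o(N)$ for which the MLE is finite with probability tending to one, the range of its coordinates tends to zero in probability, and*

$$\frac{\|\hat\theta-\theta^*\|_\circ^2}{V}\longrightarrow1+\frac1{36\lambda_0}\quad\text{in probability}.$$

By Fatou's lemma, the order $V/\lambda$ of the remainder is necessary in both Theorem 4.1 and the first bound of Corollary 4.2.

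## 5. Beyond the Poisson Model

The linearization (3) uses little of the Poisson distribution. Consider any connected oriented graph with weights $w_e>0$ and Laplacian $L$, and assume the following.

1. The noise variables $\zeta_e$ are independent and centered, with variance and fourth cumulant at most $w_e$.
2. The links $\varphi_e\in C^1(\mathbb R)$ satisfy $\varphi_e(0)=0$ and $e^{-|t|}\le\varphi_e'(t)\le e^{|t|}$.
3. The random vector $x$ satisfies $\big\|\sum_e(w_e\varphi_e(\nabla_ex)-\zeta_e)b_e\big\|_1\le\varepsilon$.

Put $z=L^+\sum_e\zeta_eb_e$. Section 3 is the case $\zeta_e=Y_e-w_e$, $\varphi_e(t)=e^t-1$ and $x=\hat\theta-\theta^*$.

We also allow node weights $\mu_a>0$, so that poorly observed nodes can be discounted. Define $d_{T,\mu}$ by multiplying the $a$th term of $d_T^2$ by $\mu_a$. Let $\lambda_\mu$ be the largest constant such that $\lambda_\mu\min_c\sum_a\mu_a(f_a-c)^2\le f^\top Lf$ for all $f$. Finally, define the effective resistances and their capped sum by

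$$R_{aa'}=(\delta_a-\delta_{a'})^\top L^+(\delta_a-\delta_{a'}),\qquad H=\min_o\sum_a\min\{R_{ao},1\}.$$

Since $\sum_{a,o}R_{ao}=2NV$, we have $H\le\min\{2V,N\}$.

**Theorem 5.1.** *Under assumptions 1–3, for every $T\ge1$,*

$$\mathbb E\,d_{T,\mu}(x-z)^2\le CT^2\,\frac{H+\varepsilon}{\lambda_\mu}.$$

*In particular, if $\varepsilon\le V$, then $\mathbb E\,d_T(x)^2\le(1+CT/\sqrt\lambda)^2\,V$.*

**Aggregates that contain the target hour.** Suppose $\bar X=\sum_tX^{(t)}$, where the $X^{(t)}_e$ are independent Poisson variables with means $A_e\exp\nabla_e\theta^{(t)}$. Assume $\sum_t\exp\nabla_e\theta^{(t)}=1$ on every edge. This is the exact, normalized form of the stationarity condition of Chang et al. (2024).

Given $\bar X$, the counts for hour $t$ are independent binomials with means $w_e=\bar X_e\exp\nabla_e\theta^{(t)}$. They satisfy assumption 1, so Theorem 5.1 applies conditionally on any connected $\bar X$.

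**Bradley–Terry and Rasch models.** Let $Y_e\sim\mathrm{Binomial}(n_e,\sigma(\nabla_e\theta^*))$, where $\sigma$ is the logistic function. Take

$$\zeta_e=Y_e-\mathbb EY_e,\qquad w_e=n_e\sigma'(\nabla_e\theta^*),\qquad\varphi_e(t)=\frac{\sigma(\nabla_e\theta^*+t)-\sigma(\nabla_e\theta^*)}{\sigma'(\nabla_e\theta^*)}.$$

The fourth cumulant is $w_e(1-6\sigma'(\nabla_e\theta^*))$, and $|(\log\sigma')'|\le1$, so assumptions 1 and 2 hold. Hence any solution of the likelihood equations to tolerance $V$ has capped risk at most $(1+o(1))\operatorname{tr}L^+$ whenever $\lambda\to\infty$.

## 6. Conclusion

The risk of IPF is $\operatorname{tr}L^+$ up to a relative error of order $1/\lambda$, and this order is sharp. A growing Fiedler eigenvalue therefore makes IPF efficient, however slowly it grows and even when a finite MLE rarely exists. For bounded $\lambda$, we have not determined the exact minimax risk over all estimators.

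# Appendix

Appendix A proves the general linearization. Appendix B derives the error formula and the tail bound. Appendix C contains the rounding argument and the lower bounds.

For edge vectors, write $\langle\alpha,\beta\rangle_w=\sum_ew_e\alpha_e\beta_e$, so that $\|\nabla f\|_w^2=f^\top Lf$. Let $[t]_K$ be the projection of $t$ onto $[-K,K]$, applied coordinatewise to vectors. We often use that $[t]_K-[t']_K$ lies between $0$ and $t-t'$.

## A. Proof of Theorem 5.1

### A.1 Moments and effective resistances

Let $Z=\sum_ec_e\zeta_e$ and $\sigma^2=\sum_ew_ec_e^2$. By additivity of cumulants,

$$\mathbb EZ^2\le\sigma^2,\qquad\mathbb EZ^4\le\sigma^2\big(3\sigma^2+\max_ec_e^2\big). \tag{4}$$

For $Z=z_a-z_{a'}$ we have $c_e=\nabla_e\phi$, where $\phi=L^+(\delta_a-\delta_{a'})$, and $\sigma^2=R_{aa'}$. The potential $\phi$ is harmonic away from $a$ and $a'$. By the maximum principle, its values lie between $\phi_{a'}$ and $\phi_a=\phi_{a'}+R_{aa'}$. Therefore

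$$\mathbb E(z_a-z_{a'})^2\le R_{aa'},\qquad\mathbb E(z_a-z_{a'})^4\le R_{aa'}^2(3+R_{aa'}). \tag{5}$$

Fix a node $o$ attaining $H$, and write $R_e=b_e^\top L^+b_e$. Assign each edge $e$ to the endpoint $a(e)$ with larger resistance to $o$, breaking ties arbitrarily. Let $E_a$ be the set of edges assigned to $a$. The set $E_o$ is empty.

**Lemma A.1.** *For every node $a$, we have $\sum_{e\in E_a}w_eR_e\le2$, and $R_e\le2R_{ao}$ for all $e\in E_a$.*

*Proof.* Let $a\ne o$ and $\phi=L^+(\delta_a-\delta_o)$. If $e\in E_a$ has other endpoint $a'$, then $R_{a'o}\le R_{ao}=\phi_a-\phi_o$. Hence

$$R_e=R_{ao}+R_{a'o}-2(\phi_{a'}-\phi_o)\le2(\phi_a-\phi_{a'})\le2R_{ao}.$$

The differences $\phi_a-\phi_{a'}$ are nonnegative for all neighbors $a'$ of $a$, and their $w$-weighted sum is $(L\phi)_a=1$. ∎

### A.2 A bounded approximate solution

Define

$$y=z-z_o\mathbf 1,\qquad\tilde y=[y]_{1/2},\qquad s=\nabla y=\nabla z,\qquad\tilde s=\nabla\tilde y.$$

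Then $|\tilde s_e|\le1$, and $\tilde s_e$ lies between $0$ and $s_e$. For $e=(i,j)$, put

$$\bar y_e=\max\{|y_i|,|y_j|\},\qquad r_e=|s_e|\min\{1,2\bar y_e\}.$$

**Lemma A.2.** *On every edge, $|\tilde s_e-s_e|\le r_e$ and $|\varphi_e(\tilde s_e)-s_e|\le r_e$. Moreover, $\mathbb E\|r\|_w^2\le52H$.*

*Proof.* For $|t|\le1$, assumption 2 gives $|\varphi_e(t)-t|\le e^{|t|}-1-|t|\le t^2$. Both quantities are thus at most $\tilde s_e^2+|s_e-\tilde s_e|$. If $\bar y_e\le1/2$, this equals $s_e^2\le2\bar y_e|s_e|=r_e$. Otherwise it is at most $|s_e|=r_e$.

Let $\rho=R_{a(e)o}$. We always have $\mathbb Er_e^2\le R_e$. If $\rho\le1$, then $R_e\le2$, and (5) gives $\mathbb Es_e^4\le5R_e^2$ and $\mathbb E\bar y_e^4\le8\rho^2$. Cauchy–Schwarz then yields $\mathbb Er_e^2\le4\sqrt{40}\,R_e\rho$.

In both cases $\mathbb Er_e^2\le26R_e\min\{\rho,1\}$. Multiply by $w_e$, sum over each $E_a$, and apply Lemma A.1. ∎

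### A.3 Stability of the marginal equations

Since $\sum_e\zeta_eb_e=Lz$, assumption 3 implies

$$\big|\langle\varphi(\nabla x)-s,\nabla f\rangle_w\big|\le\varepsilon\|f\|_\infty\qquad\text{for every }f\in\mathbb R^N. \tag{6}$$

This holds for each sample, so $f$ may depend on the data.

By continuity, there is a smallest $c$ for which $\chi=[x-\tilde y-c\mathbf 1]_{2T}$ satisfies $\sum_a\mu_a\chi_a=0$. Put

$$k=\nabla\chi,\qquad J_e=\big(\varphi_e(\nabla_ex)-\varphi_e(\tilde s_e)\big)k_e,\qquad\mathcal E=\|r\|_w^2+\varepsilon.$$

**Lemma A.3.** *We have $J_e\ge0$, $\ \sum_ew_eJ_e\le14T\mathcal E$, and $\|k\|_w\le14T\sqrt{\mathcal E}$.*

*Proof.* The number $k_e$ lies between $0$ and $\nabla_ex-\tilde s_e$, and $|k_e|\le4T$. Also $\varphi_e'(\tilde s_e+t)\ge e^{-1-|t|}$. Using $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, we get

$$J_e\ge\big(\varphi_e(\tilde s_e+k_e)-\varphi_e(\tilde s_e)\big)k_e\ge e^{-1}|k_e|\big(1-e^{-|k_e|}\big)\ge\frac{k_e^2}{14T}.$$

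Let $\mathcal J=\sum_ew_eJ_e$, so that $\|k\|_w^2\le14T\mathcal J$. Taking $f=\chi$ in (6) and applying Lemma A.2 gives

$$\mathcal J\le\|r\|_w\|k\|_w+2T\varepsilon\le\tfrac12\mathcal J+7T\|r\|_w^2+2T\varepsilon.$$

Both bounds follow. ∎

*Proof of Theorem 5.1.* Since $\chi$ has $\mu$-mean zero,

$$d_{T,\mu}(x-\tilde y)^2\le\sum_a\mu_a\chi_a^2\le\|k\|_w^2/\lambda_\mu.$$

Also $d_{T,\mu}(\tilde y-y)^2\le\|\tilde s-s\|_w^2/\lambda_\mu\le\mathcal E/\lambda_\mu$. By the triangle inequality,

$$d_{T,\mu}(x-z)\le15T\sqrt{\mathcal E/\lambda_\mu}. \tag{7}$$

Squaring and applying Lemma A.2 proves the first claim. The second follows from Minkowski's inequality, $\mathbb E\|z\|^2\le V$ and $H\le2V$. ∎

## B. Error Formula and Tail Bound

We return to the Poisson model with $\mu_a=1$ and $x=\hat\theta-\theta^*$, and keep the notation of Appendix A.

### B.1 Proof of Theorem 4.1

Inequality (3) follows from Theorem 5.1. If $\lambda\le1$, then $V\le\min\{V,N\}/\lambda$, so (2) follows from (3) and $d_T(x)^2\le2\|z\|^2+2d_T(x-z)^2$.

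Assume from now on that $\lambda\ge1$. Then $V\le N$ and $\mathbb E\mathcal E\le105V$. A linear form $Z=\langle\phi,z\rangle$ has variance $\sigma^2=\phi^\top L^+\phi$. Its coefficients $c_e=\phi^\top L^+b_e$ satisfy $c_e^2\le\sigma^2R_e\le2\sigma^2$, because $R_e\le2/\lambda$. By (4) and Cauchy–Schwarz,

$$\mathbb E[Z^2Z'^2]\le5\,\mathbb EZ^2\,\mathbb EZ'^2\qquad\text{for all linear forms }Z,Z'\text{ in }z. \tag{8}$$

**Step 1: Reduction to a cross term.** Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $\tilde x=P\tilde y+\chi$ and $\varrho=\tilde x-z$. Both have mean zero, and $\nabla\varrho=\tilde s-s+k$. Lemmas A.2 and A.3 give

$$\mathbb E\|\varrho\|^2\le\mathbb E\|\nabla\varrho\|_w^2/\lambda\le CT^2V/\lambda.$$

Call a node $a$ *saturated* if $|\chi_a|=2T$. The vector $x-\tilde x$ is constant on unsaturated nodes. On saturated nodes, $|\tilde x_a|\ge2T-1\ge T$. Hence $d_T(x)\le\|\tilde x\|$.

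For the reverse comparison, let $S=\{a:|\tilde x_a|\le1/2\}$. All nodes of $S$ are unsaturated. Restricting the loss to $S$ and projecting the optimal shift onto $[-1/2,1/2]$ gives a number $|c'|\le1/2$ with

$$\sum_{a\in S}(\tilde x_a-c')^2\le d_T(x)^2.$$

For $a\notin S$, either $|\varrho_a|\ge|\tilde x_a|/2$ or $|z_a|\ge|\tilde x_a|/2>1/4$. Thus $(\tilde x_a-c')^2\le4\tilde x_a^2\le16\varrho_a^2+256z_a^4$. Since $\|\tilde x\|\le\|\tilde x-c'\mathbf 1\|$, we obtain

$$0\le\|\tilde x\|^2-d_T(x)^2\le16\|\varrho\|^2+256\sum_az_a^4.$$

By (8), $\sum_a\mathbb Ez_a^4\le5\sum_a(L^+_{aa})^2\le5V/\lambda$. Expanding $\|\tilde x\|^2=\|z+\varrho\|^2$ gives

$$\big|\mathbb E\,d_T(x)^2-V-2\,\mathbb E\langle z,\varrho\rangle\big|\le CT^2V/\lambda.$$

Put $g=\lambda L^+z$, so that $\lambda\langle z,\varrho\rangle=\langle\nabla g,\nabla\varrho\rangle_w$. It remains to prove

$$\big|\mathbb E\langle\nabla g,\nabla\varrho\rangle_w\big|\le CT^2V. \tag{9}$$

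**Step 2: A test function that vanishes on saturated nodes.** The covariance of $g$ is $\lambda^2(L^+)^3\preceq L^+$. Therefore

$$\mathbb Eg_a^2\le1/\lambda,\qquad\mathbb E(\nabla_eg)^2\le R_e,\qquad\mathbb E\|\nabla g\|_w^2=\lambda^2\operatorname{tr}\big((L^+)^2\big)\le\lambda V.$$

Since $\mathbb Es_e^2\le2/\lambda$, inequality (8) gives

$$\mathbb E\sum_{e=(i,j)}w_e(\nabla_eg)^2\,(g_i^2+g_j^2+s_e^2)\le20V. \tag{10}$$

Define $\omega_a=|\chi_a|/(2T)\in[0,1]$ and $f_a=[g_a]_1(1-\omega_a)$, so that $\|f\|_\infty\le1$. We claim that

$$\mathbb E\|\nabla f-\nabla g\|_w^2\le CV. \tag{11}$$

Write $g-f=(g-[g]_1)+[g]_1\omega$. The gradient of the first summand is at most $|\nabla_eg|$ in absolute value, and it vanishes unless $\max\{|g_i|,|g_j|\}>1$. The product rule for the second summand then gives

$$|\nabla_e(f-g)|\le|\nabla_eg|\sqrt{g_i^2+g_j^2}+|\nabla_eg|\,\omega_{a(e)}+\frac{|k_e|}{2T}.$$

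The first and last terms have expected squared $w$-norm at most $CV$, by (10) and Lemma A.3.

For the middle term, put $\Gamma_a=\sum_{e\in E_a}w_e(\nabla_eg)^2$. Lemma A.1 gives $\mathbb E\Gamma_a\le2$, so (8) gives $\mathbb E\Gamma_a^2\le10\,\mathbb E\Gamma_a$. Also $\Gamma_a\omega_a^2\le\Gamma_a\omega_a\le\lambda\omega_a^2+\Gamma_a^2/(4\lambda)$. Using $\lambda\|\chi\|^2\le\|k\|_w^2$, we conclude that

$$\mathbb E\sum_a\Gamma_a\omega_a^2\le\frac{\mathbb E\|k\|_w^2}{4T^2}+\frac{10}{4\lambda}\,\mathbb E\|\nabla g\|_w^2\le CV.$$

This proves (11).

**Step 3: Testing the marginal equations.** On each edge, write $e^{\nabla x}-1-s=U+W$, where

$$U=(e^{\tilde s}-1-s)+e^{\tilde s}k,\qquad W=e^{\nabla x}-e^{\tilde s}-e^{\tilde s}k.$$

Then $|U|\le r+3|k|$, so $\mathbb E\|U\|_w^2\le CT^2V$. We claim that

$$|W_e\nabla_ef|\le2J_e+6k_e^2. \tag{12}$$

Suppose first that $|k_e|\le1$ and neither endpoint is saturated. Then $\nabla_ex=\tilde s_e+k_e$, so $|W_e|\le3k_e^2$. Since $|\nabla_ef|\le2$, the claim holds.

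In every other case, $|\nabla_ef|\le2|k_e|$. This is clear if $|k_e|>1$. If one endpoint is saturated, $f$ vanishes there, and at the other endpoint $a$ we have $|f_a|\le1-\omega_a\le|k_e|/(2T)$. Now (12) follows from $|W_ek_e|\le J_e+3k_e^2$.

Apply (6) to $f$. By (11), (12), Lemma A.3 and Cauchy–Schwarz,

$$\mathbb E|\langle U,\nabla g\rangle_w|\le\varepsilon+\mathbb E|\langle W,\nabla f\rangle_w|+\mathbb E|\langle U,\nabla g-\nabla f\rangle_w|\le CT^2V. \tag{13}$$

**Step 4: The quadratic term.** We have $U=\nabla\varrho+\tfrac12s^2+Q$, where

$$Q=\big(e^{\tilde s}-1-\tilde s-\tfrac12s^2\big)+(e^{\tilde s}-1)k.$$

If $\bar y_e\le1/2$, the first bracket is at most $|s_e|^3\le|s_e|r_e$ in absolute value. Otherwise it is a difference of two numbers in $[0,s_e^2]$, and $s_e^2=|s_e|r_e$. Thus $|Q|\le|s|(r+2|k|)$. By (10) and Cauchy–Schwarz,

$$\mathbb E|\langle Q,\nabla g\rangle_w|\le CTV. \tag{14}$$

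Finally, the third central moment of $Y_{e'}$ is $w_{e'}$, so

$$\mathbb E\langle s^2,\nabla g\rangle_w=\lambda\sum_{e,e'}w_ew_{e'}\,(b_e^\top L^+b_{e'})^2\,\langle L^+b_e,L^+b_{e'}\rangle.$$

Bound the last inner product in absolute value by $\tfrac12(\|L^+b_e\|^2+\|L^+b_{e'}\|^2)$. By symmetry and the identity $\sum_{e'}w_{e'}(b_e^\top L^+b_{e'})^2=R_e$,

$$\big|\mathbb E\langle s^2,\nabla g\rangle_w\big|\le\lambda\sum_ew_eR_e\|L^+b_e\|^2\le2\operatorname{tr}(L^+LL^+)=2V.$$

Together with (13) and (14), this proves (9), and hence (2). ∎

### B.2 Proof of Theorem 4.3

As noted before (8), the coefficients of a linear form $Z$ in $z$ are at most $\sqrt2\,\|Z\|_{L^2}$ in absolute value. Bernstein's inequality therefore gives $\|Z\|_{L^{4t}}\le Ct\|Z\|_{L^2}$. By Hölder's inequality, $\|r_e^2\|_{L^t}\le Ct^4R_eR_{a(e)o}$.

All resistances are at most $2$, so Minkowski's inequality and Lemma A.1 give $\|\mathcal E\|_{L^t}\le Ct^4V$. By Markov's inequality and (7), with probability at least $1-e^{-t}$,

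$$d_T(x-z)\le CTt^2\sqrt{V/\lambda}.$$

To bound $\|z\|$ we use the inequality of Bousquet (2002). Suppose $S$ is a sum of i.i.d. centered vectors of norm at most $\beta$, and $\operatorname{Cov}(S)\preceq\sigma^2I$. Then, with probability at least $1-e^{-t}$,

$$\|S\|\le\mathbb E\|S\|+\sqrt{2t(\sigma^2+2\beta\,\mathbb E\|S\|)}+\beta t/3.$$

For $K\ge\sum_ew_e$, take $K$ independent vectors, each equal to $L^+b_e$ with probability $w_e/K$ and to zero with the remaining probability. Let $S$ be their centered sum. Then $\operatorname{Cov}(S)\preceq L^+$, so $\mathbb E\|S\|\le\sqrt V$, and we may take $\sigma^2=1/\lambda$ and $\beta=3/\lambda$.

As $K\to\infty$, $S$ converges in law to $z$. Hence, with probability at least $1-e^{-t}$,

$$\|z\|\le\sqrt V+\sqrt{2t/\lambda}\,\big(1+3\sqrt V\big)+t/\lambda.$$

Since $1/\lambda\le\sqrt{V/\lambda}$, adding the two bounds proves the theorem. ∎

## C. Rounding and Lower Bounds

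### C.1 Removing the cap

**Lemma C.1.** *Let $\Theta=\theta^0+[-h,h]^N$ and $T\ge10h$. There is a map $\Pi:\mathbb R^N\to\Theta+\mathbb R\mathbf 1$ such that $\|\Pi(\vartheta)-\theta\|_\circ\le d_T(\vartheta-\theta)$ for all $\vartheta\in\mathbb R^N$ and $\theta\in\Theta$.*

*Proof.* Translate so that $\theta^0=0$. Let $\nu$ be a median of the coordinates of $\vartheta$. Clip them to the interval $I=[\nu-T/2,\nu+T/2]$, and let $\Pi(\vartheta)$ be the Euclidean projection of the result onto the closed convex set $\Theta+\mathbb R\mathbf 1$. Let $c$ attain $d_T(\vartheta-\theta)$.

If $|c-\nu|\le T/2-h$, then every $\theta_a+c$ lies in $I$. The $a$th clipped coordinate is thus within $\min\{|\vartheta_a-\theta_a-c|,T\}$ of $\theta_a+c$. The projection does not increase the distance to $\theta+c\mathbf 1$, so the claim follows.

Otherwise, at least $N/2$ coordinates satisfy $|\vartheta_a-\theta_a-c|\ge T/2-2h\ge3h$. Then $d_T(\vartheta-\theta)^2\ge\frac92Nh^2$, while $\|\Pi(\vartheta)-\theta\|_\circ^2\le4Nh^2$. ∎

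*Proof of Corollary 4.2.* Take $T=\max\{1,10B\}$. For the first claim, choose an IPF estimate that equals the MLE whenever the MLE is finite. On $\mathcal B$ the error has range at most $4B$, so its normalized norm equals its $d_T$ loss, and (2) applies. For the second claim, combine (2) with Lemma C.1 for $\theta^0=0$ and $h=B$. ∎

### C.2 Proof of Theorem 4.4

By Lemma C.1 with $\theta^0=\theta^*$, it suffices to consider the loss $\|\cdot\|_\circ^2$ and estimators for which $P\tilde\theta$ is bounded.

Give the coordinates of $\theta-\theta^*$ independent priors with density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$. This density vanishes at the endpoints and has Fisher information $\pi^2/h^2$. The information matrix of $Y$ is at most $e^{2h}L$ throughout the cube.

Let $\phi$ be a unit eigenvector of $L$ with eigenvalue $\lambda'\ge\lambda$. Let $\Psi$ be the derivative in direction $\phi$ of the joint log density of $(\theta,Y)$. Integration by parts gives $\mathbb E[\langle\phi,\tilde\theta-\theta\rangle\Psi]=1$, and $\mathbb E\Psi^2\le e^{2h}\lambda'+\pi^2/h^2$. Cauchy–Schwarz yields the van Trees bound

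$$\mathbb E\langle\phi,\tilde\theta-\theta\rangle^2\ge\frac1{e^{2h}\lambda'+\pi^2/h^2}\ge\frac{1/\lambda'}{e^{2h}+\pi^2/(h^2\lambda)}.$$

Summing over an orthonormal eigenbasis of $\mathbf 1^\perp$ bounds the Bayes risk from below, and hence the maximal risk. ∎

### C.3 Proof of Theorem 4.5

**The network.** Let $M\to\infty$ through the integers. Take a row hub $a$ and a column hub $a'$. Join them by $M^2$ internally disjoint paths, where path $t$ has edges $(a,j_t)$, $(i_t,j_t)$ and $(i_t,a')$, each of rate $M$. Attach $\ell=\lceil2M^3/(3\lambda_0)\rceil$ leaves to each hub by edges of rate $M^8$. Then $N\sim2\ell$. Implied constants below may depend on $\lambda_0$.

**Its spectrum.** Let $\phi$ equal $1/2$ on $a$ and its leaves, equal $-1/2$ on $a'$ and its leaves, and be linear along each path. It has mean zero, is harmonic away from the hubs, and satisfies

$$\phi^\top L\phi=\frac{M^3}{3},\qquad\|\phi\|^2=\frac{\ell+1}2+\frac{M^2}{18}.$$

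Up to a constant, every vector is a multiple of $\phi$ plus a vector vanishing at both hubs, and these two parts are $L$-orthogonal. Hence

$$L^+=\frac3{M^3}\phi\phi^\top+PL_0^{-1}P,$$

where $L_0$ is $L$ with the hub rows and columns deleted, and its inverse is padded with zeros.

The matrix $L_0$ has $M^2$ blocks $M\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $2\ell$ scalar blocks $M^8$. Thus $\|L_0^{-1}\|=1/M$ and $\operatorname{tr}L_0^{-1}=\frac43M+o(1)$. Since $3\|\phi\|^2/M^3\to1/\lambda_0$, we obtain

$$\lambda\to\lambda_0,\qquad V=\tfrac43M+O(1).$$

**The bias between the hubs.** Put $\alpha=M^{-2/5}$. By Poisson tail bounds, with probability tending to one, $|Y_e/w_e-1|$ is at most $\alpha$ on all path edges and at most $M^{-3}$ on all leaf edges. We work on this event. All counts are positive there, so the MLE $x=\hat\theta$ is finite.

On path $t$, write the three observed counts as $M(\mathbf 1+\eta_t)$ and the fitted counts as $M(\mathbf 1+\xi_t)$. Let $\iota=(1,-1,1)$. Leaf edges are fitted exactly, and the marginal equations at $j_t$, $i_t$ and $a$ give

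$$\xi_t=\eta_t+\sigma_t\iota,\qquad\sum_t\sigma_t=0.$$

The hub difference $\gamma=x_a-x_{a'}$ satisfies, for every $t$,

$$\gamma=\langle\iota,\log(\mathbf 1+\eta_t+\sigma_t\iota)\rangle.$$

The right side is increasing in $\sigma_t$ and is $O(\alpha)$ at $\sigma_t=0$. Some $\sigma_t$ is nonnegative and some is nonpositive, so $\gamma=O(\alpha)$. The derivative in $\sigma_t$ is close to $3$ near zero, so monotonicity gives $\sigma_t=O(\alpha)$ for all $t$. With squares taken coordinatewise, we get, uniformly in $t$,

$$\gamma=\langle\iota,\eta_t\rangle+3\sigma_t-\tfrac12\langle\iota,\xi_t^2\rangle+O(\alpha^3). \tag{15}$$

The average of $\langle\iota,\eta_t\rangle$ over $t$ is $O_{\mathbb P}(M^{-3/2})$. Averaging (15) therefore gives $\gamma=O_{\mathbb P}(\alpha^2)$. Substituting back, we have uniformly in $t$

$$\xi_t=\xi_t^\circ+O_{\mathbb P}(\alpha^2),\qquad\xi_t^\circ=\eta_t-\tfrac13\langle\iota,\eta_t\rangle\iota.$$

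The vectors $\xi_t^\circ$ are independent. Each of their coordinates is centered, with variance $2/(3M)$ and fourth moment $O(M^{-2})$. Since $\alpha^3=o(1/M)$, Chebyshev's inequality shows that each coordinate of $\xi_t^2$ has average $(2/3+o_{\mathbb P}(1))/M$ over $t$. Averaging (15) again gives

$$\gamma=-\frac{1+o_{\mathbb P}(1)}{3M}.$$

**The total error.** Shift $x$ so that the hubs have values $\pm\gamma/2$. Each leaf is within $O(M^{-3})$ of its hub. The hubs and leaves therefore contribute

$$\frac{\ell\gamma^2}{2}+o_{\mathbb P}(M)=\frac M{27\lambda_0}+o_{\mathbb P}(M)$$

to $\|x\|^2$. The interior nodes satisfy $x_{j_t}=-\xi^\circ_{t,1}+O_{\mathbb P}(\alpha^2)$ and $x_{i_t}=\xi^\circ_{t,3}+O_{\mathbb P}(\alpha^2)$, so they contribute $\frac43M+o_{\mathbb P}(M)$.

All coordinates are $O(\alpha)$, and their sum is $O(M^2\alpha)$. Centering thus changes $\|x\|^2$ by $O(M^4\alpha^2/N)=o(M)$. Dividing by $V$ gives

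$$\frac{\|x\|_\circ^2}{V}\longrightarrow\frac{\frac43+\frac1{27\lambda_0}}{\frac43}=1+\frac1{36\lambda_0}$$

in probability. ∎
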